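# Path Growing Is Optimal among Linear-Size Edge Selections from Preference Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Path Growing Algorithm of Drake and Hougardy selects fewer than $n$ edges of an $n$-vertex graph by comparing only edges that share a vertex. These edges contain a matching of at least half the maximum weight. We show that no selection of $o(n\log n)$ edges based on such comparisons guarantees more than $1/2$, even with randomization and unlimited running time. With $n\log^{O(1)}n$ edges the guarantee is at most $2-\sqrt2$. In contrast, if the weights of selected edges may guide further selections, then for every fixed $\varepsilon>0$ a constant number of rounds of path growing selects $O(n)$ edges that contain a $(1-\varepsilon)$-approximate matching.

**Keywords.** approximation algorithms, lower bounds, maximum weight matching, preference lists

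## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices and positive edge weights $w$. For $F\subseteq E$ we write $w(F)=\sum_{e\in F}w(e)$, and likewise for other functions on the edges. We denote by $\mathrm{opt}(F,w)$ the largest weight of a matching contained in $F$ and put $\mathrm{OPT}=\mathrm{opt}(E,w)$. An algorithm has *performance ratio* $\alpha$ if on every input its matching has expected weight at least $\alpha\cdot\mathrm{OPT}$.

Preis [14] obtained the ratio $1/2$ in linear time, and Drake and Hougardy [6] did so more simply with their Path Growing Algorithm. Duan and Pettie [7] later reached $1-\varepsilon$ in linear time for fixed $\varepsilon$. Path growing, however, needs very little information. To build its paths it only has to know how each vertex ranks its own edges. Numerical weights are needed afterwards, and only on the paths, where Drake and Hougardy suggest solving the problem exactly.

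Could the same rankings be used to select something better than these paths? One might grow trees, take the union of many path systems, or search for the best subgraph of degree 1000, and then solve the problem exactly on the selected edges.

We show that none of this helps in the worst case. For selections of $o(n\log n)$ edges the best ratio is exactly $1/2$. Allowing in expectation a further fraction $\delta$ of all edges raises it to exactly $(1+\delta)/2$ (Theorem 1). With $n^{1+o(1/\log\log n)}$ edges the ratio is still at most $2-\sqrt2<0.586$ (Theorem 2). These bounds assume that all edges are selected before any weight is seen and that the matching uses only selected edges. If the selection may be spread over a constant number of rounds, then $O(n)$ edges suffice for every fixed ratio below 1 (Theorems 3 and 4). Throughout we count rounds and edges, not running time.

Anshelevich and Sekar [2] study algorithms that compute a matching from the rankings without seeing any weight, and note that $1/2$ is the limit for unrestricted weights. Amanatidis et al. [1] combine rankings with weight queries in a model where only one side of a bipartite graph ranks its edges. When the uncertainty comes from independent edge failures, one selection of bounded degree already gives $1-\varepsilon$ [4].

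We know of no earlier treatment of our question. The best bound we can derive from earlier work is $2/3$, from a construction of Goel, Kapralov and Khanna [11]. Assadi, Jiang and Xiang [3] proved that $1/2$ is optimal for one-pass semi-streaming algorithms. We borrow from the streaming lower bounds [3, 11, 12] the plan of hiding a large matching among edges that have a small vertex cover. In our setting, though, the algorithm sees the whole graph, and all the hidden instances must induce the same ranking at every vertex.

## 2 Selection algorithms

The *preference list* of a vertex contains its edges in order of non-increasing weight. A *selection algorithm* is given $G$ and all preference lists. In each *round* it selects a set of edges and is then told their weights. At the end it returns a maximum weight matching within the set $H$ of all selected edges. It may use randomization and any amount of computation.

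Path growing works as follows on an edge set $E'$. The current vertex $x$ picks its best remaining edge $p(x)$ and is deleted, and the other end of $p(x)$ becomes the current vertex. If the current vertex has no edge left, the process restarts at any vertex that has one. We write $\mathrm{Paths}(E')$ for the set of picked edges. The following facts are from [6].

**(P1)** The picked edges form vertex disjoint paths, and different vertices pick different edges.

**(P2)** Every edge $e\in E'$ has an end $x$, namely the one deleted first, with $w(p(x))\ge w(e)$.

Selecting $\mathrm{Paths}(E)$ is therefore a one-round algorithm with fewer than $n$ edges and ratio $1/2$.

Both of our bounds for one round rest on the next lemma.

**Lemma 1** *Let $G_0$ be a graph whose edges are linearly ordered and partitioned into sets $D_1,\dots,D_T$. Suppose that for every $t$ there are an edge set $U_t$ and vertex sets $C_t,Z_t$ with $|C_t|=\gamma$ and $|Z_t|\le\zeta$ such that*

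*(a) if $e\in U_t$ and $f$ is a higher edge sharing a vertex with $e$, then $f\in U_t$;*

*(b) every edge with an end in $C_t$ belongs to $U_t$;*

*(c) every edge of $U_t\setminus D_t$ has an end in $C_t\cup Z_t$;*

*(d) $U_t$ contains a matching of $\mu$ edges that avoids $C_t$.*

*Let $G$ arise from $G_0$ by attaching a new leaf to every vertex. A one-round algorithm that selects in expectation at most $m$ edges of $G$, whatever the lists, has ratio at most*
$$\frac{\gamma+\zeta+1+m/T}{\gamma+\mu}.$$

**Proof.** Number the edges of $G$ from $1$ to $|E|$, first the leaf edges and then the edges of $G_0$ from lowest to highest. Call an edge *$t$-heavy* if it lies in $U_t$ or is the leaf edge at a vertex of $C_t$. Let $w_t$ give edge number $i$ the weight $1+i/|E|^2$ if it is $t$-heavy, and $i/|E|^2$ otherwise.

Suppose that $e$ and $f$ share a vertex and $f$ has the larger number. If $e$ is $t$-heavy, then so is $f$, by (a) and (b). Hence $w_t(f)>w_t(e)$ in every case. Thus $w_1,\dots,w_T$ induce the same preference lists, and the distribution of the selected set $H$ does not depend on $t$.

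Choose $t$ such that the expectation of $|H\cap D_t|$ is at most $m/T$. Every $t$-heavy edge outside $D_t$ has an end in $C_t\cup Z_t$, and the terms $i/|E|^2$ add up to at most 1. So
$$\mathrm{opt}(H,w_t)\le\gamma+\zeta+|H\cap D_t|+1.$$
On the other hand, the matching in (d) together with the leaf edges at $C_t$ has weight at least $\gamma+\mu$. $\square$

## 3 The ratio 1/2 is optimal for one round

**Theorem 1** *Let $0\le\delta\le1$, and let $f$ satisfy $f(n)\ge n$ and $f(n)=o(n\log n)$. The best performance ratio of a one-round selection algorithm that selects in expectation at most $\delta|E|+f(n)$ edges is exactly $(1+\delta)/2$. The same holds on bipartite graphs. In particular, path growing is optimal for $\delta=0$.*

**Proof.** The ratio is attained by selecting $E$ with probability $\delta$ and $\mathrm{Paths}(E)$ otherwise.

For the converse fix an integer $N$, and consider the $Q=(2N)^T$ words $x$ of length $T$ over the alphabet $\{\pm1,\dots,\pm N\}$. The graph $G_0$ has vertices $a(i,x)$ and $b(j,x)$ for all words $x$ and all $i,j\in\{1,\dots,N\}$.

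Whenever $x_t=-j$ is negative, we join $a(i,x)$ to $b(j,x')$, where $x'$ is obtained from $x$ by changing the $t$-th letter to $i$. This edge belongs to $D_t$ and has *type* $(i,j)$. The two words of an edge differ in exactly one position, so the sets $D_t$ are disjoint. Each $D_t$ is a perfect matching between the vertices $a(i,x)$ with $x_t<0$ and the vertices $b(j,x')$ with $x'_t>0$. In particular $|D_t|=NQ/2$. We order the edges by increasing $i+j$, breaking ties arbitrarily.

An edge of type $(i,j)$ with words $x,x'$ is put into $U_t$ if
$$-j\le x_t\le i.$$
The key point is that this condition is the same for $x$ and for $x'$. If the edge is not in $D_t$, then $x_t=x'_t$. If it is in $D_t$, the two letters are $-j$ and $i$, and both satisfy the condition. In particular $D_t\subseteq U_t$. Finally let $Z_t=\emptyset$ and
$$C_t=\{a(i,x):0<x_t\le i\}\ \cup\ \{b(j,x):-j\le x_t<0\}.$$

We check the conditions of Lemma 1.

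(a) At a given vertex, the word and one of $i,j$ are fixed. Passing to a higher edge can only enlarge the interval $[-j,i]$.

(b) The $t$-th letter of a vertex of $C_t$ lies in $[-j,i]$ for each of its edges.

(c) Both ends of an edge of $U_t\setminus D_t$ have the same $t$-th letter, and it lies in $[-j,i]$. If it is positive, the $a$-end is in $C_t$. If it is negative, the $b$-end is.

(d) The matching $D_t$ avoids $C_t$, so we may take $\mu=NQ/2$.

Moreover
$$\gamma=2\sum_{i=1}^N\frac{iQ}{2N}=\frac{(N+1)Q}{2}.$$
After attaching the leaves, the graph is bipartite with $n=4NQ$ and $|E|=TNQ/2+2NQ$. Let $T\to\infty$ with $N$ fixed. Then $\log n=O(T)$, and therefore
$$\frac{\delta|E|+f(n)}{T}=\frac{\delta NQ}{2}+o(Q).$$
By Lemma 1 the ratio is at most $(N+1+\delta N)/(2N+1)$. This tends to $(1+\delta)/2$ as $N\to\infty$. $\square$

## 4 Nearly linear selections cannot beat $2-\sqrt2$

The graphs of Section 3 have logarithmic degree. To get denser examples we replace single positions by sums over nearly disjoint sets of positions. This device is due to Fischer et al. [10] and was used for matchings in [11, 12].

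**Theorem 2** *For every $\varepsilon>0$ there is a $c>0$ such that no one-round selection algorithm that selects in expectation at most $n^{1+c/\log\log n}$ edges for all large $n$ has performance ratio $2-\sqrt2+\varepsilon$, even on bipartite graphs.*

**Proof.** We may assume $\varepsilon<1$. Let $q\ge2$ and $L$ be integers depending only on $\varepsilon$, to be chosen below. Put $\beta=\varepsilon/(3Lq)$ and fix an integer $r$ with $r^\beta\ge4$. The integer $h$ will tend to infinity.

*The digits.* A word of length $h$ over $r$ letters agrees in more than $\beta h$ positions with at most $2^hr^{(1-\beta)h}$ words. So we can greedily choose $T=2^h$ words, any two of which agree in at most $\beta h$ positions. Regarding a word as a set of pairs (position, letter), we get sets $S_1,\dots,S_T\subseteq\{1,\dots,rh\}$ of size $h$ whose pairwise intersections have size at most $\beta h$. Let $\chi_t$ be the incidence vector of $S_t$.

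Let $X$ be the set of all tuples $x=(x^1,\dots,x^L)$ of vectors in $\mathbb Z_{qh}^{\,rh}$. Write
$$\Big(\sum_{i\in S_t}x^l_i\Big)\bmod qh=gh+g',\qquad 0\le g<q,\quad 0\le g'<h.$$
We call $g$ the $l$-th *$t$-digit* of $x$. We call $x$ *$t$-unstable* if $g'\ge h-q\beta h$ for some $l$. For fixed $t$ and uniformly random $x$, the $L$ digits are independent and uniform, and $x$ is $t$-unstable with probability at most $Lq\beta=\varepsilon/3$.

Let $0\le\lambda<q$. Adding $\lambda\chi_t$ to $x^l$ adds $\lambda$ to the $l$-th $t$-digit modulo $q$. Adding $\lambda\chi_{t'}$ with $t'\ne t$ adds at most $q\beta h$ to the sum above, so it leaves the digit unchanged unless $x$ is $t$-unstable.

*The graph.* For every $x\in X$ the graph $G_0$ has $R=(q-1)^L$ copies of a vertex $a(x)$ and, for $1\le l\le L$, it has $R_l=q^{L-l}(q-1)^{l-1}$ copies of a vertex $b_l(x)$. Put $Q=R|X|$.

For all $x,l,t$ and all $\lambda_l,\dots,\lambda_L\in\{0,\dots,q-1\}$ with $\lambda_l\ne0$, we join every copy of $a(x)$ to every copy of $b_l(x')$, where
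$$x'=(x^1,\dots,x^{l-1},\ x^l+\lambda_l\chi_t,\ \dots,\ x^L+\lambda_L\chi_t).$$
These edges belong to $D_t$ and have *level* $l$. As $\lambda_l\neq0$, the ends of an edge determine $t$ and $\lambda_l,\dots,\lambda_L$. We order the edges so that smaller levels are higher.

An edge of level $l$ is put into $U_t$ if the first $l-1$ of the $t$-digits of $x$ are nonzero. Again this condition is the same for $x$ and $x'$. The set $C_t$ consists of

- the copies of $a(x)$ for which $x$ has no zero $t$-digit, and
- the copies of $b_l(x)$ for which $x$ has a zero $t$-digit, but none among the first $l-1$.

The set $Z_t$ consists of the copies of $a(x)$ with $x$ $t$-unstable, so we may take $\zeta=\varepsilon Q/3$.

Conditions (a) and (b) of Lemma 1 follow directly from the definitions. For (c), take an edge of $U_t\setminus D_t$ whose $a$-end is not in $Z_t$. Its ends have the same $t$-digits. If none of them is zero, the $a$-end is in $C_t$. Otherwise the $b$-end is.

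For (d), let $A_l$ consist of the copies of those $a(x)$ whose first zero $t$-digit is the $l$-th. Let $B_l$ consist of the copies of those $b_l(x)$ that have no zero $t$-digit. These $2L$ sets are pairwise disjoint and avoid $C_t$. The edges of $D_t$ between $A_l$ and $B_l$ lie in $U_t$. A vertex of $A_l$ meets $(q-1)^{L-l+1}R_l$ of them, and a vertex of $B_l$ meets $q^{L-l}R$. These numbers are equal, so the edges form a regular bipartite graph, which has a perfect matching. We take the union of these matchings over all $l$.

*The count.* With $p=1-1/q$ and $\sigma=p^L$ we get $\mu=\sum_l|A_l|=(1-\sigma)Q$. Since $R_l/R=p^{l-1}/(q\sigma)$,
$$\frac{\gamma}{Q}=\sigma+\sum_{l=1}^L\frac{p^{l-1}}{q\sigma}\,(p^{l-1}-\sigma)=2\sigma-1+\frac{1-\sigma^2}{(1+p)\sigma}.$$
Let $q\to\infty$ and choose $L$ so that $\sigma\to\sqrt2-1$. Then $\gamma/Q\to2(\sqrt2-1)$ and $\mu/Q\to\sqrt2(\sqrt2-1)$, so $\gamma/(\gamma+\mu)\to2-\sqrt2$. Fix $q$ and $L$ such that $\gamma/(\gamma+\mu)\le2-\sqrt2+\varepsilon/3$.

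Now let $h\to\infty$. We have $n=\Theta(Q)$ and $\log n=\Theta(h\log h)$. Hence $T=2^h\ge n^{2c/\log\log n}$ for some $c>0$ and all large $h$. For $m=n^{1+c/\log\log n}$ this gives $m/T=o(Q)$. As $\gamma+\mu\ge Q$, Lemma 1 bounds the ratio by $2-\sqrt2+2\varepsilon/3+o(1)$. $\square$

## 5 The Repeated Path Growing Algorithm

We now allow several rounds. The weights seen so far are used to put prices on the vertices, and the next round looks for edges whose weight clearly exceeds the price of their ends. Preference lists cannot compare such differences in general. They can do so among edges of about the same price, so we group the edges by price and grow paths in each group.

Our potential function is a variant of the regularized dual of Farhadi, Hajiaghayi and Mahdavi [9], who also round prices to thresholds. Terao [15] uses prices to reach $1-\varepsilon$ in general graphs by repeated calls to a constant factor algorithm; see also Chen [5] for weighted graphs. These are streaming algorithms, which see the entire input. The point here is that all but $O(n)$ weights can stay unseen, whatever their range.

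The first round selects $\mathrm{Paths}(E)$. If $v$ picked an edge, let $s_v$ be the smallest number $2^i$, $i\in\mathbb Z$, that is at least $w(p(v))$. Otherwise let $s_v=0$. The *scale* of an edge $e=\{u,v\}$ is $s(e)=\max(s_u,s_v)$. The paths are a union of two matchings, so $\sum_vs_v\le4\,\mathrm{OPT}$. Together with (P2) this gives
$$w(e)\le s(e)\ \text{ for every edge } e,\qquad s(M)\le4\,\mathrm{OPT}\ \text{ for every matching } M.\tag{1}$$

A vertex may meet edges of very different scales, so its price will be a function. Let $s^*$ be the largest scale. A *price vector* $y$ assigns to every vertex $v$ a function $y_v:(0,s^*]\to[0,1]$ that is constant on each of the intervals into which the scales divide $(0,s^*]$. The price vectors form a compact convex set of finite dimension. The *price* and the *deficit* of $e=\{u,v\}$ are
$$\pi_y(e)=\int_0^{s(e)}(y_u+y_v),\qquad d_y(e)=\max\big(0,\ w(e)-\pi_y(e)\big).$$
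For an integer $k\ge2$ and a set $H\subseteq E$ let
$$\Phi_H(y)=\sum_{v}\int_0^{s^*}\Big(y_v+\frac{y_v^2}{k}\Big)+\mathrm{opt}(H,d_y)+\frac{d_y(H)}{k^2},\qquad \varphi(H)=\min_y\Phi_H(y).$$
The function $\Phi_H$ depends only on the scales and on the weights in $H$, and prices can be computed for all edges. So the algorithm in Figure 1 is a selection algorithm.

```
RepeatedPathGrowing (G = (V,E), preference lists, k)

1  H := Paths(E), select H and compute the scales
2  repeat ⌈16 k³ ln k⌉ times begin
3      let y be a price vector minimizing Φ_H
4      for each e ∈ E \ H let j(e) := ⌈k π_y(e) / s(e)⌉
5      P := ∅
6      for each scale s and each j ∈ {0,...,k−1} do
7          add Paths({e ∈ E \ H : s(e) = s, j(e) = j}) to P
8      select P and set H := H ∪ P
9  end
10 return a maximum weight matching in H
```

Figure 1: The Repeated Path Growing Algorithm.

## 6 The number of selected edges is linear

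**Theorem 3** *The Repeated Path Growing Algorithm uses $O(k^3\log k)$ rounds and selects $O(nk^4\log k)$ edges.*

**Proof.** Line 1 selects fewer than $n$ edges. By (P1), each set $P$ contains at most $2k$ edges of any one scale at any one vertex. Every edge $e$ has an end $v$ with $s_v=s(e)$. Charging $e$ to this end gives $|P|\le2kn$. $\square$

## 7 The performance ratio is $1-\varepsilon$

**Theorem 4** *On arbitrary graphs the Repeated Path Growing Algorithm has performance ratio $1-12/k$. For $k=\lceil12/\varepsilon\rceil$ this is at least $1-\varepsilon$.*

The proof uses three lemmas. The first shows that a large potential forces a heavy matching in $H$. The other two show that the potential grows until it is large.

**Lemma 2** *For every $H\subseteq E$ we have $\varphi(H)\le(1+3/k)\,\mathrm{opt}(H,w)$.*

**Proof.** By Edmonds' duality theorem [8] there are numbers $x_v\ge0$ for the vertices and $z_B\ge0$ for the vertex sets $B$ of odd size at least 3 such that
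$$x_u+x_v+\sum_{B\supseteq e}z_B\ge w(e)\quad\text{for all } e=\{u,v\}\in H,$$
and such that $a=\sum_vx_v$ and $b=\sum_Bz_B(|B|-1)/2$ add up to $\mathrm{opt}(H,w)$. For every $B$ with $|B|>k$, add $z_B/2$ to $x_v$ for all $v\in B$ and then set $z_B=0$. The inequalities remain valid, and now $a+b\le(1+1/k)\,\mathrm{opt}(H,w)$.

Let $y_v$ be obtained by averaging the indicator function of $(0,x_v]$ over each of the intervals determined by the scales. Then $\int_0^sy_v=\min(x_v,s)$ for every scale $s$. Since $y_v^2\le y_v$, the first term of $\Phi_H(y)$ is at most $(1+1/k)a$.

Let $e=\{u,v\}\in H$. If $x_u$ or $x_v$ is at least $s(e)$, then $d_y(e)=0$ by (1). Otherwise $\pi_y(e)=x_u+x_v$. In both cases $d_y(e)\le\sum_{B\supseteq e}z_B$. A set $B$ with $z_B>0$ contains at most $(|B|-1)/2$ edges of a matching and at most $k(|B|-1)/2$ edges in all. Hence $\mathrm{opt}(H,d_y)\le b$ and $d_y(H)\le kb$. Altogether
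$$\Phi_H(y)\le(1+1/k)(a+b)\le(1+1/k)^2\,\mathrm{opt}(H,w)\le(1+3/k)\,\mathrm{opt}(H,w).\qquad\square$$

Now consider one execution of lines 3–8, and let $H$ denote the set at its start. For $e\notin H$ put $\rho(e)=w(e)-j(e)s(e)/k$. By the definition of $j(e)$,
$$\rho(e)\le d_y(e)\le\max\big(0,\ \rho(e)+s(e)/k\big).\tag{2}$$
Let $F$ be the set of edges $e\in P$ with $\rho(e)\ge s(e)/k$.

**Lemma 3** *We have $d_y(F)\ge(1-8/k)\,\mathrm{OPT}-\varphi(H)$.*

**Proof.** Let $M$ be a maximum weight matching of $G$, and let $M'$ consist of the edges $e\in M\setminus H$ with $\rho(e)\ge s(e)/k$. By (1) such an edge has $j(e)<k$, so it lies in one of the groups of line 7.

By (P2), one end of $e$ picks an edge $e'$ of the same group with $w(e')\ge w(e)$. Then $\rho(e')\ge\rho(e)$ and $e'\in F$. The map $e\mapsto e'$ is injective by (P1), because the groups are disjoint and $M$ is a matching. Thus $\rho(M')\le\rho(F)\le d_y(F)$. With (1) and (2) we obtain
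$$d_y(M\setminus H)\le\rho(M')+2s(M)/k\le d_y(F)+8\,\mathrm{OPT}/k.$$
Furthermore $\pi_y(M)\le\sum_v\int y_v$ and $d_y(M\cap H)\le\mathrm{opt}(H,d_y)$. Therefore
$$\mathrm{OPT}\le\pi_y(M)+d_y(M\cap H)+d_y(M\setminus H)\le\varphi(H)+d_y(F)+8\,\mathrm{OPT}/k.\qquad\square$$

**Lemma 4** *We have $\varphi(H\cup P)\ge\varphi(H)+d_y(F)/(16k^3)$.*

**Proof.** Let $y'$ be any price vector and put $\Delta=y'-y$. Each deficit is a convex function of the price vector. Hence so is $\Phi_H$ without its quadratic term. As $y$ minimizes $\Phi_H$ over a convex set, it follows that
$$\Phi_H(y')\ge\varphi(H)+\frac1k\sum_v\int\Delta_v^2.$$
Since $F\subseteq P$ is disjoint from $H$, we also have $\Phi_{H\cup P}(y')\ge\Phi_H(y')+d_{y'}(F)/k^2$.

Put $\theta=1/(8k)$. Every $e=\{u,v\}\in F$ has $d_y(e)>0$, and $\max(0,\xi)\ge\theta\xi$ for all real $\xi$. Thus
$$d_{y'}(e)\ge\theta\Big(d_y(e)-\int_0^{s(e)}(\Delta_u+\Delta_v)\Big).$$
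Let $N_v(\tau)$ be the number of edges of $F$ at $v$ whose scale is at least $\tau$. Combining the three inequalities and completing the square gives
$$\Phi_{H\cup P}(y')-\varphi(H)\ \ge\ \frac{\theta\,d_y(F)}{k^2}+\sum_v\int\Big(\frac{\Delta_v^2}{k}-\frac{\theta N_v\Delta_v}{k^2}\Big)\ \ge\ \frac{\theta\,d_y(F)}{k^2}-\frac{\theta^2}{4k^3}\sum_v\int N_v^2.\tag{3}$$

The integral $\int N_v^2$ is the sum of $\min(s(e),s(f))$ over all ordered pairs $e,f$ of edges of $F$ at $v$. The scales are powers of two, and each occurs on at most $2k$ of these edges. So for fixed $e$, the edges $f$ with $s(f)\le s(e)$ have total scale at most $4k\,s(e)$. Counting both orders of a pair and both ends of $e$, we get
$$\sum_v\int N_v^2\le16k\,s(F)\le16k^2\,d_y(F),$$
where the last step uses (2) and the definition of $F$. The right-hand side of (3) is therefore at least
$$\Big(\frac{\theta}{k^2}-\frac{4\theta^2}{k}\Big)d_y(F)=\frac{d_y(F)}{16k^3}.\qquad\square$$

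**Proof of Theorem 4.** Let $g=(1-8/k)\,\mathrm{OPT}-\varphi(H)$. After line 1 we have $g\le\mathrm{OPT}$. By Lemmas 3 and 4, each execution of the loop replaces $g$ by at most $\big(1-1/(16k^3)\big)g$. At the end $g\le\mathrm{OPT}/k$, that is, $\varphi(H)\ge(1-9/k)\,\mathrm{OPT}$. Lemma 2 now gives
$$\mathrm{opt}(H,w)\ge\varphi(H)-\frac3k\,\mathrm{OPT}\ge\Big(1-\frac{12}{k}\Big)\mathrm{OPT}.\qquad\square$$

## 8 Concluding remarks

Theorem 1 covers every rule for choosing the starting vertices of the paths, and every union of $o(\log n)$ path systems, as long as the choices depend only on the preference lists and on random bits. It does not cover algorithms that compare disjoint edges, such as the Global Path Algorithm of Maue and Sanders [13]. Nor does it cover algorithms that add unselected edges to the matching after seeing some weights.

Two questions remain open. First, for one round and $n\log^{O(1)}n$ edges we only know that the best ratio lies between $1/2$ and $2-\sqrt2$. Secondly, we have not determined the best ratio for two rounds and $O(n)$ edges, or how many rounds are really needed for the ratio $1-\varepsilon$.

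## References

[1] G. Amanatidis, G. Birmpas, A. Filos-Ratsikas, A.A. Voudouris, *A Few Queries Go a Long Way: Information-Distortion Tradeoffs in Matching*, arXiv:2009.06543.

[2] E. Anshelevich, S. Sekar, *Blind, Greedy, and Random: Ordinal Approximation Algorithms for Matching and Clustering*, arXiv:1512.05504.

[3] S. Assadi, M. Jiang, M. Xiang, *Semi-Streaming Matching in a Single Pass II: Greedy is Optimal*, arXiv:2607.14656.

[4] S. Behnezhad, M. Derakhshan, *Stochastic Weighted Matching: $(1-\epsilon)$ Approximation*, arXiv:2004.08703.

[5] J. Chen, *Faster Semi-Streaming and Dynamic Approximate Maximum Weight Matchings in General Graphs: A Unified Framework*, arXiv:2611.02105.

[6] D.E. Drake, S. Hougardy, *A Simple Approximation Algorithm for the Weighted Matching Problem*, Information Processing Letters 85 (2003), 211–213.

[7] R. Duan, S. Pettie, *Linear-Time Approximation for Maximum Weight Matching*, Journal of the ACM 61 (2014), Article 1.

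[8] J. Edmonds, *Maximum Matching and a Polyhedron with 0,1-Vertices*, Journal of Research of the National Bureau of Standards 69B (1965), 125–130.

[9] A. Farhadi, M. Hajiaghayi, M. Mahdavi, *Maximum-Weight Matching in Random-Order Streams: A One-Pass $(1-\epsilon)$-Approximation*, arXiv:2611.17248.

[10] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, A. Samorodnitsky, *Monotonicity Testing over General Poset Domains*, STOC 2002.

[11] A. Goel, M. Kapralov, S. Khanna, *On the Communication and Streaming Complexity of Maximum Bipartite Matching*, SODA 2012.

[12] M. Kapralov, *Better Bounds for Matchings in the Streaming Model*, SODA 2013.

[13] J. Maue, P. Sanders, *Engineering Algorithms for Approximate Weighted Matching*, WEA 2007.

[14] R. Preis, *Linear Time 1/2-Approximation Algorithm for Maximum Weighted Matching in General Graphs*, STACS 1999, LNCS 1563, 259–269.

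[15] T. Terao, *Improved Pass Complexity for Semi-Streaming Matching in General Graphs via Budgeted Price Approach*, arXiv:2610.22718.
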